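# A Short Convergence Proof for Distributed Multi-Task Relationship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed multi-task relationship learning trains related predictors while each task keeps its data on its own machine. Liu, Pan and Ho (2016) proved that the distributed step of their algorithm converges in duality gap, linearly for smooth losses and at rate $O(1/T)$ for Lipschitz losses. The standard proof tests the local subproblems along a subgradient direction, tunes the length of the test step in four ways, and verifies a guessed rate by induction. In this paper, we give a proof with no test step and no such induction. We first write the optimal local improvement exactly as a sum of two nonnegative terms. For either class of losses, the Cauchy–Schwarz inequality bounds the duality gap by these two terms. A single integral then gives all the iteration bounds, with the original hypotheses and constants.

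## 1 Introduction

When related learning tasks are stored at different sites, the cost of learning them jointly is dominated by communication. It is therefore important to know how many rounds a distributed method needs, especially when the workers solve their local problems only roughly.

For the DMTRL algorithm of Liu, Pan and Ho (2016), this question is answered by their main result, Theorems 8 and 9 of that paper. These theorems bound the number of rounds in the $\mathbf W$-step, which learns the task weights for a fixed task covariance. They allow any randomized local solver that achieves, in expectation, a fixed fraction of the best local improvement.

The usual analysis bounds this best improvement from below by constructing a trial update. We instead use the optimality of the best update itself. Specifically, let $F(\mathbf v)$ be the Fenchel–Young residual of the losses after the current predictions are shifted by $\mathbf v$. The duality gap is $F(\mathbf 0)$, and the best improvement is $F(\mathbf v)$ plus a quadratic term, for one particular $\mathbf v$. Since $F$ is a translate of the loss plus an affine function, the hypothesis on the loss compares these two values directly.

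Our contributions are as follows:

- We relate local improvement to the duality gap without a trial direction, a step parameter, or strong convexity of the conjugate losses.
- We obtain the dual bound, the last-iterate bound for smooth losses, and the averaged-iterate bound for Lipschitz losses from one formula.
- We recover both theorems at full strength without invoking any lemma of the original paper. Apart from elementary inequalities, we use only that a finite convex function equals its biconjugate.

## 2 Related Work

**Primal-dual rates for dual ascent** follow, in the proofs known to us, the pattern of Shalev-Shwartz and Zhang (2013). One moves a fraction $s$ of the way toward a negative subgradient of the loss and then chooses $s$. Ma et al. (2015) extended this argument to distributed inexact updates, and Liu et al. (2016) and Smith et al. (2017) carried it to multiple tasks. The trial step also appears in Bach (2015), in the algorithm-independent analysis of Dünner et al. (2016), and in the recent short exposition of the smooth serial case by Fareed and Lodhi (2026). From this line of work we keep the aggregation inequality (Lemma 1) and the telescoping of dual improvements over a window.

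**Proximal methods** supply the closest precedents for our local argument. Lemma 2 is the decomposition of Moreau (1965) for a possibly singular quadratic form. A related identity connects the dual forward-backward envelope to the augmented Lagrangian (Stella et al., 2019). Kim and Fessler (2016, Lemmas 4.2 and 4.4) combine proximal optimality with bounded subgradients to bound the gap, for exact steps in a scalar metric. Wu and Wang (2025) obtain ergodic bounds through ADMM, assuming a positive definite metric and exact updates or summable errors. These results do not cover the local solvers allowed here. We also use the classical bound on the gradient of a nonnegative smooth function by its value (Glaeser, 1963; Srebro et al., 2010).

**Drift analysis** bounds a running time by integrating the reciprocal of the progress per step. The idea appears in Karp et al. (1988) and in the variable drift theorem (see Lengler, 2017). Lemma 4 proves the elementary form we need. It replaces the separate treatment of a linear and a sublinear phase, which is also found in analyses of inexact proximal methods (Lee and Wright, 2018).

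**Notation.** There are $m$ tasks, task $i$ has $n_i$ examples, and $n=\sum_i n_i$. A vector $\mathbf a\in\mathbb R^n$ has coordinates $a_j^i$, and $\mathbf a_{[i]}$ is obtained by setting all blocks except the $i$-th to zero. Norms, gradients and conjugates on $\mathbb R^n$ refer to the weighted inner product

$$\langle\mathbf a,\mathbf b\rangle=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}a_j^ib_j^i,$$

whereas $\mathbf a^T\mathbf b$ is unweighted. We write $x_+=\max(x,0)$.

## 3 Problem Statement

Fix $\lambda>0$, a feature map $\phi$, and a positive definite task covariance $\boldsymbol\Sigma=\boldsymbol\Omega^{-1}=(\sigma_{ii'})$. The $\mathbf W$-step minimizes

$$P(\mathbf W)=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}l_j^i\big(\mathbf w_i^T\phi(\mathbf x_j^i)\big)+\frac\lambda2\operatorname{tr}(\mathbf W\boldsymbol\Omega\mathbf W^T)$$

over $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)$. The losses $l_j^i:\mathbb R\to\mathbb R$ are convex. As in Liu et al. (2016, Appendix B), they satisfy $l_j^i\ge0$ and $l_j^i(0)\le1$. The total loss and its conjugate are

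$$\ell(\mathbf z)=\sum_i\frac1{n_i}\sum_jl_j^i(z_j^i),\qquad \ell^*(\mathbf u)=\sup_{\mathbf z}\{\langle\mathbf u,\mathbf z\rangle-\ell(\mathbf z)\}=\sum_i\frac1{n_i}\sum_j{l_j^i}^*(u_j^i).$$

## 4 Dual Form and Primal-Dual Certificates

Let $\mathbf K$ be the $n\times n$ matrix with entries $\frac{\sigma_{ii'}}{n_in_{i'}}\phi(\mathbf x_j^i)^T\phi(\mathbf x_{j'}^{i'})$. The dual objective, the associated weights and the duality gap are

$$D(\boldsymbol\alpha)=-\ell^*(-\boldsymbol\alpha)-\frac1{2\lambda}\boldsymbol\alpha^T\mathbf K\boldsymbol\alpha,\qquad \mathbf w_i(\boldsymbol\alpha)=\frac1\lambda\sum_{i',j'}\frac{\sigma_{ii'}}{n_{i'}}\alpha_{j'}^{i'}\phi(\mathbf x_{j'}^{i'}),$$

$$G(\boldsymbol\alpha)=P(\mathbf W(\boldsymbol\alpha))-D(\boldsymbol\alpha).$$

We call $\boldsymbol\alpha$ *feasible* if $D(\boldsymbol\alpha)$ is finite, and we put $D^*=\sup D$.

Let $\mathbf A$ map dual variables to predictions: $(\mathbf A\boldsymbol\alpha)_j^i=\mathbf w_i(\boldsymbol\alpha)^T\phi(\mathbf x_j^i)$. Then $\langle\mathbf a,\mathbf A\mathbf b\rangle=\mathbf a^T\mathbf K\mathbf b/\lambda$. The $i$-th column of $\lambda\mathbf W(\boldsymbol\alpha)\boldsymbol\Omega$ is $\frac1{n_i}\sum_j\alpha_j^i\phi(\mathbf x_j^i)$, so

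$$\langle\boldsymbol\alpha,\mathbf A\boldsymbol\alpha\rangle=\lambda\operatorname{tr}\big(\mathbf W(\boldsymbol\alpha)\boldsymbol\Omega\mathbf W(\boldsymbol\alpha)^T\big)\ge0.$$

Thus $\mathbf A$ is self-adjoint and positive semidefinite, and $G(\boldsymbol\alpha)=\ell(\mathbf A\boldsymbol\alpha)+\langle\boldsymbol\alpha,\mathbf A\boldsymbol\alpha\rangle+\ell^*(-\boldsymbol\alpha)$ is convex.

For a feasible $\boldsymbol\alpha$ with predictions $\mathbf z=\mathbf A\boldsymbol\alpha$, define the *shifted gap*

$$F(\mathbf v)=\ell(\mathbf z+\mathbf v)+\langle\boldsymbol\alpha,\mathbf z+\mathbf v\rangle+\ell^*(-\boldsymbol\alpha).$$

This function is finite and convex, with $F(\mathbf 0)=G(\boldsymbol\alpha)$. The definition of the conjugate gives $F\ge0$ and

$$F^*(-\mathbf h)=\ell^*(-\boldsymbol\alpha-\mathbf h)-\ell^*(-\boldsymbol\alpha)+\langle\mathbf h,\mathbf z\rangle.\tag{1}$$

Expanding the quadratic term of $D$, we obtain

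$$D(\boldsymbol\alpha+\mathbf h)-D(\boldsymbol\alpha)=-F^*(-\mathbf h)-\tfrac12\langle\mathbf h,\mathbf A\mathbf h\rangle.\tag{2}$$

The right side is at most $F(\mathbf 0)$. This fact and the normalization of the losses give

$$D^*-D(\boldsymbol\alpha)\le G(\boldsymbol\alpha),\qquad G(\mathbf 0)=\ell(\mathbf 0)-\inf\ell\le m.\tag{3}$$

The theorems concern two classes of losses.

**Definition 1.** A loss $l$ is *$L$-Lipschitz* if $|l(x)-l(y)|\le L|x-y|$ for all real $x,y$.

**Definition 2.** A convex loss $l$ is *$(1/\mu)$-smooth*, for $\mu>0$, if it is differentiable and $l(x+p)\le l(x)+l'(x)p+p^2/(2\mu)$ for all real $x,p$.

## 5 The Distributed Method

### 5.1 The Overall Framework

The $\mathbf W$-step starts at $\boldsymbol\alpha^{(0)}=\mathbf 0$. In round $t$, worker $i$ receives $\mathbf w_i(\boldsymbol\alpha^{(t)})$ and computes an increment $\Delta\boldsymbol\alpha_{[i]}$. The increments are combined as

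$$\boldsymbol\alpha^{(t+1)}=\boldsymbol\alpha^{(t)}+\eta\,\Delta\boldsymbol\alpha,\qquad\Delta\boldsymbol\alpha=\sum_i\Delta\boldsymbol\alpha_{[i]},\qquad 0<\eta\le1.$$

### 5.2 Local Subproblems

At the current point $\boldsymbol\alpha$, worker $i$ approximately maximizes

$$\mathcal D_i^\rho(\mathbf h_{[i]})=-\frac1{n_i}\sum_j\Big({l_j^i}^*(-\alpha_j^i-h_j^i)+h_j^iz_j^i\Big)-\frac{\boldsymbol\alpha^T\mathbf K\boldsymbol\alpha}{2\lambda m}-\frac\rho{2\lambda}\mathbf h_{[i]}^T\mathbf K\mathbf h_{[i]}.$$

The parameter $\rho>0$ satisfies the condition $\rho\ge\rho_{\min}$ of Liu et al., that is, $\eta\,\mathbf h^T\mathbf K\mathbf h\le\rho\sum_i\mathbf h_{[i]}^T\mathbf K\mathbf h_{[i]}$ for all $\mathbf h$. Let $\mathbf B$ be $\rho$ times the block-diagonal part of $\mathbf A$. The condition then reads $\eta\mathbf A\preceq\mathbf B$. By (1), the total local improvement is

$$M(\mathbf h):=\sum_i\big(\mathcal D_i^\rho(\mathbf h_{[i]})-\mathcal D_i^\rho(\mathbf 0)\big)=-F^*(-\mathbf h)-\tfrac12\langle\mathbf h,\mathbf B\mathbf h\rangle.\tag{4}$$

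Let $\pi_i$ be the largest eigenvalue of the $i$-th diagonal block of $\mathbf K$. Let $i^*$ maximize $n_i\pi_i$, and put

$$\pi=\sum_in_i\pi_i,\qquad R=\frac{\rho\,n_{i^*}\pi_{i^*}}\lambda,\qquad C=\frac{4L^2\pi\rho}\lambda,$$

where $C$ is used only for Lipschitz losses. Since $\langle\mathbf u,\mathbf B\mathbf u\rangle\le\frac\rho\lambda\sum_i\pi_i\sum_j(u_j^i)^2$, we have

$$\mathbf 0\preceq\mathbf B\preceq R\,\mathbf I,\qquad\text{and}\qquad\langle\mathbf u,\mathbf B\mathbf u\rangle\le C\ \text{ if all }|u_j^i|\le2L.\tag{5}$$

## 6 Convergence Analysis

Throughout this section we make the assumption of Liu et al. on the local solvers.

**Assumption 1** ($\Theta$-approximate solution). There is a $\Theta\in[0,1)$ such that, for every round and every worker $i$, conditionally on the earlier rounds,

$$\mathbb E\big[\mathcal D_i^\rho(\mathbf h^*_{[i]})-\mathcal D_i^\rho(\Delta\boldsymbol\alpha_{[i]})\big]\le\Theta\big(\mathcal D_i^\rho(\mathbf h^*_{[i]})-\mathcal D_i^\rho(\mathbf 0)\big),$$

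where $\mathbf h^*_{[i]}$ is a maximizer of $\mathcal D_i^\rho$.

We write

$$\gamma=\eta(1-\Theta),\qquad\mathbf h^*=\sum_i\mathbf h^*_{[i]},\qquad\delta(\boldsymbol\alpha)=M(\mathbf h^*)=\max M\ge0.$$

Section 6.1 compares $\delta$ with the gap, and Section 6.2 counts rounds. The central identity is proved in place. The remaining proofs are in Appendix A.

### 6.1 Local Subproblem Improvement

Each round gains a fixed fraction of $\delta$.

**Lemma 1.** *The iterates are almost surely feasible and, conditionally on the earlier rounds,*

$$\mathbb E\big[D(\boldsymbol\alpha^{(t+1)})-D(\boldsymbol\alpha^{(t)})\big]\ge\gamma\,\delta(\boldsymbol\alpha^{(t)}).$$

The next lemma splits $\delta$ into two nonnegative terms.

**Lemma 2.** *For feasible $\boldsymbol\alpha$, let $\mathbf v=\mathbf B\mathbf h^*$. Then*

$$\delta(\boldsymbol\alpha)=a+b,\qquad\text{where }\ a=F(\mathbf v),\quad b=\tfrac12\langle\mathbf h^*,\mathbf B\mathbf h^*\rangle.$$

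*Proof.* Let $g(\mathbf h)=-F^*(-\mathbf h)-\langle\mathbf h,\mathbf v\rangle$, a concave function. Completing the square in (4) gives

$$M(\mathbf h)=g(\mathbf h)+b-\tfrac12\langle\mathbf h-\mathbf h^*,\mathbf B(\mathbf h-\mathbf h^*)\rangle.$$

Suppose $g(\mathbf h)>g(\mathbf h^*)$ for some $\mathbf h$. Moving a small fraction $\theta$ of the way from $\mathbf h^*$ to $\mathbf h$ would increase $M$ by at least $\theta(g(\mathbf h)-g(\mathbf h^*))-O(\theta^2)>0$, which is impossible. Hence $g(\mathbf h^*)=\sup g=F^{**}(\mathbf v)=F(\mathbf v)$. ∎

The last equality holds for every finite convex function on $\mathbb R^n$ (Rockafellar, 1970, Theorem 12.2). Comparing $F(\mathbf 0)$ with $F(\mathbf v)$ now bounds the gap.

**Lemma 3.** *For feasible $\boldsymbol\alpha$ we have $\psi(G(\boldsymbol\alpha))\le\delta(\boldsymbol\alpha)$, with $\psi$ chosen as follows.*

1. *If all losses are $(1/\mu)$-smooth, then $\psi(x)=x/\kappa$, where $\kappa=1+R/\mu$.*
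2. *If all losses are $L$-Lipschitz and $C>0$, then $\psi$ is the Huber function*

$$\psi(x)=\begin{cases}x^2/(2C),&0\le x\le C,\\ x-C/2,&x\ge C.\end{cases}$$

### 6.2 Primal-Dual Convergence Analysis

For integers $0\le T_0<T$, write $\bar{\boldsymbol\alpha}=\frac1{T-T_0}\sum_{t=T_0}^{T-1}\boldsymbol\alpha^{(t)}$. One lemma counts the rounds for both classes of losses.

**Lemma 4.** *Let $\psi$ be convex and strictly increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(G)\le\delta$ at every iterate. For $\epsilon>0$, define*

$$\tau(\epsilon)=\frac1\gamma\int_\epsilon^m\frac{dx}{\psi(x)}.$$

1. *If $t\ge\tau(\epsilon)$, then $\mathbb E[D^*-D(\boldsymbol\alpha^{(t)})]\le\epsilon$.*
2. *If $T_0\ge\tau\big(\gamma(T-T_0)\psi(\epsilon)\big)$, then $\mathbb E\,G(\bar{\boldsymbol\alpha})\le\epsilon$.*

Evaluating the integral gives Theorems 8 and 9 of Liu et al. (2016), stated below. Appendix B matches our notation with the printed statements.

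**Theorem 5** (smooth losses). *Let all losses be $(1/\mu)$-smooth, and let $\epsilon_D,\epsilon_G>0$. Then $\mathbb E[D^*-D(\boldsymbol\alpha^{(t)})]\le\epsilon_D$ whenever*

$$t\ge\frac1{\eta(1-\Theta)}\frac{\lambda\mu+\rho n_{i^*}\pi_{i^*}}{\lambda\mu}\log\frac m{\epsilon_D},$$

*and $\mathbb E\,G(\boldsymbol\alpha^{(t)})\le\epsilon_G$ whenever*

$$t\ge\frac1{\eta(1-\Theta)}\frac{\lambda\mu+\rho n_{i^*}\pi_{i^*}}{\lambda\mu}\log\left(\frac m{\eta(1-\Theta)}\frac{\lambda\mu+\rho n_{i^*}\pi_{i^*}}{\lambda\mu}\frac1{\epsilon_G}\right).$$

**Theorem 6** (Lipschitz losses). *Let all losses be $L$-Lipschitz, and let $\epsilon_G>0$. Then $\mathbb E\,G(\bar{\boldsymbol\alpha})\le\epsilon_G$ whenever*

$$\begin{aligned}
T&\ge T_0+\max\left\{\left\lceil\frac1{\eta(1-\Theta)}\right\rceil,\ \frac{4L^2\pi\rho}{\lambda\epsilon_G\,\eta(1-\Theta)}\right\},\\
T_0&\ge t_0+\left(\frac2{\eta(1-\Theta)}\Big(\frac{8L^2\pi\rho}{\lambda\epsilon_G}-1\Big)\right)_+,\\
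t_0&\ge\max\left\{0,\ \left\lceil\frac1{\eta(1-\Theta)}\log\frac{2\lambda m}{4L^2\pi\rho}\right\rceil\right\}.
\end{aligned}$$

### 6.3 Comparison with Earlier Proofs

The table compares our argument with the one shared by Ma et al. (2015) and Liu et al. (2016).

| Step | Earlier proof | This proof |
|---|---|---|
| Local improvement | Lower bound at a trial point, with a parameter $s$ and a remainder $Q^{(t)}$ | The identity $\delta=a+b$ |
| Smooth losses | Strong convexity of the conjugates, and a first choice of $s$ | $G\le(\sqrt a+\sqrt{Rb/\mu})^2$ |
| Lipschitz losses | A bound on $Q^{(t)}$ | $G\le a+\sqrt{2Cb}$ |
| Dual error | A recursion for smooth losses; for Lipschitz losses, a burn-in with $s=1$ and an induction with time-varying $s$ | One integral |
| Duality gap | Separate arguments for the two classes, with a fourth choice of $s$ | Inequality (6) of Appendix A, which also gives the dual error |

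The conclusion of Lemma 3 is not new: it also follows by optimizing $s$ in the earlier progress inequality. The simplification lies in reaching it directly from the definitions of the two loss classes, and in passing from it to every rate at once.

## 7 Conclusion

We have reproved the convergence theorems for the $\mathbf W$-step of DMTRL, with unchanged constants, from one identity and one integral. The task relationships enter only through $\eta\mathbf A\preceq\mathbf B$ and the bounds (5). The initialization and the normalization of the losses serve only to give $D^*-D(\boldsymbol\alpha^{(0)})\le m$. The proof therefore also covers any feasible warm start, with $m$ in the logarithms replaced by a positive upper bound on the initial dual error.

# Appendix

## A Technical Proofs

### A.1 Proof of Lemma 1

Let $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$ be feasible. The function $F^*$ is convex with $F^*(\mathbf 0)=0$, and $\eta\mathbf A\preceq\mathbf B$. So (2) and (4) give

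$$D(\boldsymbol\alpha+\eta\Delta\boldsymbol\alpha)-D(\boldsymbol\alpha)\ge\eta\,M(\Delta\boldsymbol\alpha).$$

Summing Assumption 1 over the workers gives $\mathbb E\,M(\Delta\boldsymbol\alpha)\ge(1-\Theta)\delta(\boldsymbol\alpha)$, which proves the inequality. In particular, feasibility passes almost surely from each iterate to the next, starting from $\mathbf 0$. ∎

### A.2 Proof of Lemma 3

Take $\mathbf v,a,b$ from Lemma 2, and write $G=G(\boldsymbol\alpha)=F(\mathbf 0)$.

*Smooth losses.* Summing Definition 2 over the examples gives, for all $\mathbf p$,

$$0\le F(\mathbf v+\mathbf p)\le a+\langle\nabla F(\mathbf v),\mathbf p\rangle+\frac{\|\mathbf p\|^2}{2\mu}.$$

At $\mathbf p=-\mu\nabla F(\mathbf v)$ this says $\|\nabla F(\mathbf v)\|^2\le2a/\mu$. By (5), $\mathbf B^2\preceq R\mathbf B$, so $\|\mathbf v\|^2\le2Rb$. Taking $\mathbf p=-\mathbf v$ and using Cauchy–Schwarz,

$$G\le a+2\sqrt{Rab/\mu}+Rb/\mu=\big(\sqrt a+\sqrt{Rb/\mu}\big)^2\le(1+R/\mu)(a+b)=\kappa\,\delta(\boldsymbol\alpha).$$

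*Lipschitz losses.* By feasibility, each function $y\mapsto l_j^i(y)+\alpha_j^iy$ is bounded below. This forces $|\alpha_j^i|\le L$, so the function is $2L$-Lipschitz. Put $u_j^i=2L\operatorname{sign}(v_j^i)$. Cauchy–Schwarz for the semidefinite form $\mathbf B$, together with (5), gives

$$G\le F(\mathbf v)+\langle\mathbf u,\mathbf v\rangle=a+\langle\mathbf u,\mathbf B\mathbf h^*\rangle\le a+\sqrt{2Cb}.$$

The Huber function is increasing, has slope at most $1$, and is at most $x^2/(2C)$. Hence

$$\psi(G)\le a+\psi\big(\sqrt{2Cb}\big)\le a+b=\delta(\boldsymbol\alpha).\qquad∎$$

### A.3 Proof of Lemma 4

Let $e_t=\mathbb E[D^*-D(\boldsymbol\alpha^{(t)})]$. By (3) and Lemma 1, $m\ge e_0\ge e_1\ge\dots\ge0$. Since $G$ is convex and $\psi$ is convex and increasing, Jensen's inequality and Lemma 1 give

$$\gamma(T-T_0)\,\psi\big(\mathbb E\,G(\bar{\boldsymbol\alpha})\big)\le\gamma\sum_{t=T_0}^{T-1}\mathbb E\,\psi\big(G(\boldsymbol\alpha^{(t)})\big)\le e_{T_0}-e_T.\tag{6}$$

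For a window consisting of the single round $k$, (6) and (3) give $\gamma\psi(e_k)\le e_k-e_{k+1}$. So if $e_t>\epsilon$, then

$$\gamma t\le\sum_{k=0}^{t-1}\frac{e_k-e_{k+1}}{\psi(e_k)}\le\int_{e_t}^{e_0}\frac{dx}{\psi(x)}<\gamma\,\tau(\epsilon).$$

This proves part 1. Under the hypothesis of part 2, part 1 gives $e_{T_0}\le\gamma(T-T_0)\psi(\epsilon)$. Then (6) yields $\psi(\mathbb E\,G(\bar{\boldsymbol\alpha}))\le\psi(\epsilon)$, and $\psi$ is strictly increasing. ∎

### A.4 Proof of Theorem 5

For $\psi(x)=x/\kappa$ we have $\tau(\epsilon)=\frac\kappa\gamma\log\frac m\epsilon$, where $\kappa=(\lambda\mu+\rho n_{i^*}\pi_{i^*})/(\lambda\mu)$. The two hypotheses are exactly $t\ge\tau(\epsilon_D)$ and $t\ge\tau(\gamma\psi(\epsilon_G))$. Apply Lemma 4, taking $T_0=t$ and $T=t+1$ in part 2. ∎

### A.5 Proof of Theorem 6

Write $\epsilon=\epsilon_G$. The Huber function satisfies $\psi(\epsilon)\ge\frac\epsilon2\min\{1,\epsilon/C\}$, and the first hypothesis gives $\gamma(T-T_0)\ge\max\{1,C/\epsilon\}$. Hence $\gamma(T-T_0)\psi(\epsilon)\ge\epsilon/2$.

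Integrating $2C/x^2$ below $C$ and $1/(x-C/2)$ above $C$, and then using the other two hypotheses, we get

$$\gamma\,\tau(\epsilon/2)\le\Big(\frac{4C}\epsilon-2\Big)_++\Big(\log\frac{2m}C\Big)_+\le\gamma T_0.$$

Since $\tau$ is decreasing, part 2 of Lemma 4 applies. ∎

## B Correspondence with the Original Statements

We read the statements of Liu et al. (2016) as their proofs use them.

1. **The constant $\pi_i$.** Its printed definition has an extra square in the numerator, which would make it infinite for any nonzero block. Their proof of Lemma 7 uses the Rayleigh quotient, as we do.

2. **The index $i^*$.** It is printed as a maximizer of $\pi_i-\frac{\lambda\mu(1-s)}{\rho sn_i}$, and their proof sets $s=\frac{\lambda\mu}{\lambda\mu+\rho n_{i^*}\pi_{i^*}}$. The expression then equals $(n_i\pi_i-n_{i^*}\pi_{i^*})/n_i$. It is maximal at $i^*$ exactly when $i^*$ maximizes $n_i\pi_i$.

3. **The iterates.** Their proofs of both theorems use $\boldsymbol\alpha^{(0)}=\mathbf 0$ and the weights $\mathbf W(\boldsymbol\alpha^{(t)})$, as in Section 5.1.

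4. **The Lipschitz statement.** The formula for $t_0$ presupposes $C>0$. The displayed average runs from $T_0$ to $T-1$, while the accompanying text says $T_0+1$ to $T$. Theorem 6 covers both, since its hypotheses remain true when $T_0$ and $T$ are each increased by one.
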